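# Exponentially Long Burn-In for the Affine Invariant Stretch Move on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the stretch move of Goodman and Weare, the default sampler of the emcee package, is not a polynomial-time algorithm for log-concave sampling from a cold start. Since its ensemble can expand geometrically, one may hope that it covers an initial distance $\Delta$ in $\mathrm{poly}(d,\log\Delta)$ sweeps. We give an explicit $d$-dimensional log-concave target on which a large, non-degenerate ensemble instead keeps its shape and travels at a constant speed, and we compute this speed to leading order. With the default parameter, the burn-in takes at least $(3/\sqrt2-o(1))\,d^2\Delta$ sweeps, for $\Delta$ as large as $\exp(d^{c})$. The proof rescales each walker by a scalar that cancels its fast radial motion. Moreover, we extend the lower bound to smooth and strongly log-concave targets.

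## 1 Introduction

Ensemble samplers are widely used in Bayesian learning because they need no gradients and almost no tuning. The best known is the stretch move [1, 2], which updates one walker by shrinking or expanding its displacement from another. The method is affine invariant, so its behavior in equilibrium does not depend on the linear conditioning of the target. However, affine invariance says little about the time needed to reach equilibrium.

Very recently, geometric ergodicity was established for the related ensemble Langevin dynamics [3], while Hofgard and Lindsey [4] stressed that all affine invariant ensemble samplers still depend on their initialization. For the stretch move, slow burn-in has been observed numerically and explained heuristically [5], but its order has remained unknown. The natural benchmark is the method of Lovász and Vempala [6]. Its cost on any log-concave target is polynomial in the dimension and in the *logarithm* of the ratio between the largest and smallest length scales. We ask whether the stretch move meets this benchmark.

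**Challenges and Main Contributions.** A sampler with a fixed step size obviously needs $\Omega(\Delta)$ steps to travel a distance $\Delta$. The stretch move has no fixed step size. One move can double the diameter of the ensemble, so the same argument gives only $\Omega(\log\Delta)$. Indeed, the ensemble variance grows exponentially under the default proposal when all moves are accepted [5]. A lower bound must therefore show that the ensemble stops growing on an almost endless slope, and that no fluctuation restarts the growth for an exponentially long time. Our contributions are as follows.

- We identify a braking mechanism. When the transverse coordinates are confined, the leading walkers advance more slowly than those behind them.
- We prove that the resulting traveling ensemble is stable for $\exp(d^{c})$ sweeps, and determine its speed. This covers the default stretch parameter and the dimension-dependent tuning of [7].
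- Consequently, the burn-in can be linear in $\Delta$, which answers the above question negatively.
- Finally, we show that the burn-in can be polynomial in the condition number for smooth and strongly log-concave targets.

## 2 Preliminary and Related Work

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The dimension is $d=n+1$, and a point is written $X=(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb R$. The ensemble has $N$ walkers, and a *sweep* means $N$ steps. The letter $C$ denotes absolute constants.

### 2.2 The Stretch Move

For a parameter $a>1$, let $g(z)\propto z^{-1/2}$ be a probability density on $[1/a,a]$. The default is $a=2$, for which $g(1)=1/\sqrt2$. We study the random-scan form of the sampler, as in the theoretical part of [5].

> **Algorithm 1** Stretch move
>
> **Input:** a density $\pi$, a parameter $a$, and walkers $X_1,\dots,X_N$.
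> **For** $k=1,2,\dots$ **do**
> 1. Pick an ordered pair $i\ne j$ uniformly at random, and draw $Z\sim g$.
> 2. Set $X'=X_j+Z(X_i-X_j)$.
> 3. Replace $X_i$ by $X'$ with probability $\min\{1,Z^{d-1}\pi(X')/\pi(X_i)\}$.

### 2.3 Earlier Analyses

The closest work is that of Huijser, Goodman and Brewer [5]. They derived the limit $N\to\infty$ and described, for over-dispersed starts on Gaussian targets, a fast contraction followed by a slow recovery. Our mechanism is different, since our ensemble never contracts. Chen [7] analyzed single moves in Gaussian equilibrium and proposed $a=1+\Theta(d^{-1/2})$. We know of no earlier lower bound for the stretch move that is more than logarithmic in $\Delta$.

Our proof uses the classical method of perturbed test functions for fast-slow processes [8] and Freedman's inequality [9].

## 3 A Target with a Speed Limit

### 3.1 Our Construction

The target is the log-concave density
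$$\pi(x,u)\propto e^{u}\,\mathbf 1\{|x|\le1,\ u\le0\}.\tag{1}$$
The walkers are initialized independently, with independent components
$$x_i\sim\mathrm{Uniform}\{|x|\le1\},\qquad u_i\sim\mathcal N(-\Delta,\,n/3)\ \text{conditioned on }u_i\le 0.\tag{2}$$
Thus $n$ of the coordinates already have the correct law, and the ensemble only has to travel along the axis of a cylinder.

### 3.2 The Braking Mechanism

We first describe the mechanism informally. Let $\bar u$ be the mean of the $u_i$, and put $y_i=(u_i-\bar u)/n$ and $Z=1+\tau/n$.

A contraction ($\tau<0$) is accepted with probability about $\exp(-|\tau|(1+y_i-y_j))$, so it favors partners that are ahead. An expansion is accepted whenever it stays in the cylinder, and has no such preference. Because the walkers lie close to the wall, their expansions and contractions must balance over time.

What remains is a forward velocity proportional to $\mathrm{Var}(y)/(1+y_i)^3$, which *decreases* with $y_i$. This restoring effect balances the spreading caused by the random choice of partners when $\mathrm{Var}(u)=n/3$.

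## 4 Convergence Analysis

In this section, we state the speed of the ensemble and the resulting lower bound.

**Theorem 1.** *There are absolute constants $c>0$ and $K\ge4$ such that the following holds for all sufficiently large $d$. Suppose*
$$1+d^{-2/3}\le a\le2,\qquad d^K\le N\le e^{d^c},\qquad d^2\le\Delta\le e^{d^c},$$
*and set*
$$v=\frac{2g(1)}{3d^2},\qquad t_*=(1-d^{-1/4})\frac{\Delta}{v}.$$
*Run Algorithm 1 on (1) from (2), and let $u_i(t)$ be the last coordinate of walker $i$ after $t$ sweeps. With probability at least $1-e^{-d^c}$,*
$$|u_i(t)+\Delta-vt|\le Cd^{-1/3}vt+d\qquad\text{for all } i \text{ and all } t\le t_*.$$

The proofs of Theorem 1 and its corollaries can be found in the Supplementary Materials.

**Corollary 1.** *In the setting of Theorem 1, for every $t\le t_*$, the law of each walker is at total variation distance at least $1-2e^{-d^c}$ from $\pi$.*

For $a=2$ we have $t_*=(3/\sqrt2-o(1))d^2\Delta$. Taking $N=\lceil d^K\rceil$ and $\Delta=\lfloor e^{d^c}\rfloor$ gives an instance of polynomial size whose burn-in exceeds $e^{d^c}$ sweeps. Hence no mixing time bound of the form $\mathrm{poly}(d,N,\log\Delta)$ is possible, nor even one of the form $\mathrm{poly}(d,N)\Delta^{0.99}$.

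Note that a spectral gap, however large, cannot exclude this behavior. It bounds the mixing time in terms of the logarithm of the initial $\chi^2$-divergence, and that logarithm is itself $\Omega(\Delta)$ here.

## 5 Extension to Smooth Targets

The hard constraints in (1) can be removed. For $M=\Delta^4$, let
$$V(x,u)=\frac M2(|x|-1)_+^2-u+\frac{u_+^2}{2}+\frac{|x|^2+u^2}{2M}.$$
This function is strongly convex and has a Lipschitz gradient, with condition number $\kappa\le2\Delta^8$.

**Corollary 2.** *In the setting of Theorem 1, suppose also that $\Delta\ge N^4$. Run Algorithm 1 on the target proportional to $e^{-V}$, starting from (2). For every $t\le t_*$, each walker is at total variation distance $1-o(1)$ from the target. In particular, the burn-in exceeds $(\kappa/2)^{1/8}$ sweeps.*

## 6 Conclusions & Future Work

We proved that the stretch move can need a time linear in its initial distance from a log-concave target, even with a very large ensemble. Our proof uses $N\ge d^K$ to control empirical moments in all directions at once, and we have not optimized $K$. It does not cover small ensembles such as $N=2d$, deterministic scan orders, or Gaussian targets, all of which we leave open.

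---

# Supplementary Materials

## Notations

Set
$$\varepsilon=n^{-1/2},\qquad\delta=n^{-1/3},\qquad L=n^{c_0},\qquad T=e^{L/10},$$
so that $\delta^{3/2}=\varepsilon$. The notation $\tilde O$ hides a factor $CL^C$, and $\mathrm{poly}$ stands for $n^C$. These exponents do not depend on $c_0$ or $K$. We take $c_0$ so small that every $\tilde O(\sqrt\delta)$ below is $o(1)$, and $K$ so large that every $\mathrm{poly}/\sqrt N$ below is at most $n^{-10}$. Finally, $c=c_0/2$.

Until Step 5 of the proof we analyze the *free chain*. It ignores the constraint $u\le0$ in both (1) and (2), and it rejects every proposal with $\tau:=n(Z-1)<-L$. One step takes time $h=g(1)/(nN)$. For a function $Y$ of the state, $\mathcal LY$ is its expected one-step increment divided by $h$. We consider only steps $k\le T/h$.

We embed $\mathbb R^n$ in $\mathbb R^d$, with orthogonal projection $P$ and last basis vector $e$. Averages over walkers are written $\operatorname{Av}$, and $\|f\|_p=(\operatorname{Av}|f_i|^p)^{1/p}$. Define
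$$W_i=(\sqrt n\,x_i,\ \sqrt{3/n}\,u_i),\quad \xi_i=W_i-\operatorname{Av}W,\quad\eta_i=\langle e,\xi_i\rangle,\quad y_i=\varepsilon\eta_i/\sqrt3,$$
$$m=\operatorname{Av}x,\qquad\Sigma=\operatorname{Av}\xi\xi^{T},\qquad b=P\Sigma e,\qquad s_i=n(1-|x_i|^2)/2,$$
$$D_i=\langle x_i,x_i-m\rangle,\qquad\lambda_i=1+y_i,\qquad p_{ij}=\langle x_i,\xi_j\rangle,$$
$$D_{ij}=\langle x_i,x_i-x_j\rangle=D_i-\varepsilon p_{ij},\qquad\lambda_{ij}=\lambda_i-y_j.$$
Throughout, $\theta\in\mathbb R^d$ is an arbitrary unit vector and $f_i=\langle\theta,\xi_i\rangle$. Let $H_2(f)=f^2-1$, $H_3(f)=f^3-3f$ and $H_4(f)=f^4-6f^2+3$.

**Definition 1.** A state is *good* if, for all $\theta$ and all $i\ne j$:

- (G1) $s_i\le L$;
- (G2) $|y_i|\le\sqrt\delta$ and $|\langle x_i-m,x_j-m\rangle|\le\sqrt\delta$;
- (G3) $\operatorname{Av}f^8\le L^{16}$;
- (G4) $|m|\le\delta$ and $|\operatorname{Av}H_q(f)|\le\delta$ for $q=2,3,4$.

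Let $k_*$ be the first step at which the state is not good. We measure errors by
$$\omega_i=\varepsilon\big(1+|\eta_i|+|\langle\xi_i,m\rangle|+|\langle\xi_i,b\rangle|\big),\qquad\omega_{ij}=\omega_i+\omega_j+\varepsilon|p_{ij}|.$$
In a good state, $|\xi_i|=O(\sqrt n)$, $|b|\le\|\Sigma-I\|\le\delta$, and $\omega_{ij}=O(\sqrt\delta)$ for $i\neq j$. By (G3), $\|\omega\|_8=\tilde O(\varepsilon)$ and $(\operatorname{Av}_j\omega_{ij}^8)^{1/8}=\tilde O(\omega_i)$. Moreover,
$$D_i=1-|m|^2-\varepsilon\langle\xi_i,m\rangle-2s_i/n.\tag{3}$$
Hence $D_i-1$, $\lambda_i-1$ and $\langle x_i,b\rangle$ are $O(\omega_i)$, while $D_{ij}-1$ and $\lambda_{ij}-1$ are $O(\omega_{ij})$.

When a polynomial is averaged over partners, including the term $j=i$ costs only $\mathrm{poly}/N$. We do so without comment.

## Appendix A: Proof of Theorem 1

We show that the state remains good. Five lemmas precede the main argument. The first says that two quadratic forms are much smaller for a typical walker than for the worst one.

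**Lemma 1.** *In a good state, all mixed empirical moments of order at most four of unit linear forms in $\xi$ are within $O(\delta)$ of their standard Gaussian values. Moreover,*
$$\chi_i=|x_i^T(\Sigma-I)x_i|+|\operatorname{Av}_jp_{ij}^2f_j|$$
*satisfies $\max_i\chi_i=O(\delta)$ and $\|\chi\|_2=O(\varepsilon)$.*

*Proof.* The first claim follows from (G4) by polarization. Both terms of $\chi_i$ therefore have the form $|x_i^TAx_i|$, with $A$ a symmetric matrix on $\mathbb R^n$ and $\|A\|=O(\delta)$.

Since $|x_j-m|^2=1-|m|^2-2\varepsilon\langle\xi_j,m\rangle-2s_j/n$, the two values of $\operatorname{tr}A/n$ are
$$\operatorname{Av}|x_j-m|^2-1=O(\varepsilon)\qquad\text{and}\qquad\operatorname{Av}f_j|x_j-m|^2=O(\varepsilon).$$
Expanding in an eigenbasis of $A$ and using the first claim gives
$$\operatorname{Av}(\xi^TA\xi-\operatorname{tr}A)^2\le C\delta^2(n+n^2\delta)\le Cn^2\varepsilon^2.$$
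Finally, $x_i^TAx_i=\xi_i^TA\xi_i/n+O(\delta^2)$. ∎

The variables $s_i$ move much faster than the others. Their approximate generator on $[0,3L]$ is
$$\mathcal A\varphi(s)=\int_0^{3L}(\varphi(r)-\varphi(s))\min\{1,e^{s-r}\}\,dr.$$
It is reversible for the standard exponential law conditioned on $[0,3L]$, which we call $\nu$. Its jump density is at least $e^{-r}$. Therefore the Markov operator $I+h\mathcal A$ multiplies the oscillation of any function by at most $1-h/2$.

**Lemma 2.** *In a good state, every accepted move has $|\tau|\le2L$ and leaves $s_i\le3L$. Let $\kappa_{ij}(\tau)\,d\tau$ be the rate of accepted moves of walker $i$ given the partner $j$, and let $\mu_{ij}=\int\tau\kappa_{ij}\,d\tau$. Then, for some $\mu_i$ independent of $j$,*
$$\mu_{ij}=\mu_i+\varepsilon\Big(\frac{s_i^2p_{ij}}{D_i^3}-\frac{2\eta_j}{\sqrt3\lambda_i^3}\Big)+\varepsilon^2\Big(\frac{3s_i^2p_{ij}^2}{2D_i^4}-\frac{\eta_j^2}{\lambda_i^4}\Big)+\tilde O\big(\varepsilon^3(1+|p_{ij}|+|\eta_j|)^3\big).\tag{4}$$
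*In addition,*
$$\mu_{ij}=\frac{s_i^2}2-1+\tilde O(\omega_{ij}),\qquad\int\tau^2\kappa_{ij}\,d\tau=\frac{s_i^3}3+2+\tilde O(\omega_{ij}),\tag{5}$$
*and, for bounded measurable $\varphi$,*
$$\mathcal Ls_i=-\frac{s_i^2}{2D_i}+\frac{D_i}{\lambda_i^2}+\tilde O(1/n),\qquad\mathcal L\varphi(s_i)=\mathcal A\varphi(s_i)+\tilde O(\omega_i\sup|\varphi|).\tag{6}$$

*Proof.* Since $|x_i-x_j|^2/2=D_{ij}+(s_i-s_j)/n$, a move changes $s_i$ to
$$s'=s_i-\tau D_{ij}-\frac{\tau^2}{n}\Big(D_{ij}+\frac{s_i-s_j}{n}\Big).\tag{7}$$
Put $\sigma=s_i/D_{ij}$. An expansion stays in the cylinder exactly when $\tau\le\tau_{ij}$, where $\tau_{ij}=\sigma-\sigma^2/n+\tilde O(n^{-2})$.

The Metropolis ratio is $(1+\tau/n)^ne^{\tau(\lambda_{ij}-1)}$. On $[-L,2L]$ it is at least one exactly when $\tau\ge0$. This interval lies within the range of the proposal, by the assumption on $a$. Hence
$$\kappa_{ij}(\tau)=\begin{cases}(1+\tau/n)^{-1/2},&0\le\tau\le\tau_{ij},\\ (1+\tau/n)^{n-1/2}e^{\tau(\lambda_{ij}-1)},&-L\le\tau<0.\end{cases}$$
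The second expression equals $e^{\lambda_{ij}\tau}\big(1-(\tau^2+\tau)/(2n)+\tilde O(n^{-2})\big)$. Integration gives (5), and more precisely
$$\mu_{ij}=\frac{\sigma^2}2-\frac1{\lambda_{ij}^2}+\frac1n\Big(\frac3{\lambda_{ij}^4}-\frac1{\lambda_{ij}^3}-\frac{7\sigma^3}6\Big)+\tilde O(n^{-2}).$$
Taylor expansion in $(D_{ij},\lambda_{ij})$ about $(D_i,\lambda_i)$ yields (4), with $\mu_i=s_i^2/(2D_i^2)-\lambda_i^{-2}+\tilde O(1/n)$.

By (7), $\mathcal Ls_i=-\operatorname{Av}_j\mu_{ij}D_{ij}+\tilde O(1/n)$. The terms of order $\varepsilon$ average to zero, which proves the first part of (6).

The map $\tau\mapsto s'$ has derivative $-1+\tilde O(\omega_{ij})$ and sends $[0,\tau_{ij}]$ onto $[0,s_i]$. The image of $\kappa_{ij}$ is thus within $\tilde O(\omega_{ij})$ of $\min\{1,e^{s_i-s'}\}$ in $L^1[0,3L]$. This proves the second part. ∎

Next we control fluctuations. We call a function $Y$ of the state *macroscopic* if one step from a good state changes it by at most $\mathrm{poly}/N$.

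**Lemma 3.** *Suppose that, from a good state, the increment of $Y$ is bounded by $J$ and has second moment at most $hR^2$. Fix $k$ and deterministic weights $|\alpha_l|\le1$. With probability at least $1-2e^{-L}$,*
$$\Big|\sum_{l<\min(k,k_*)}\alpha_l\big(Y_{l+1}-\mathbb E_lY_{l+1}\big)\Big|\le CL\Big(J+R\sqrt{h\textstyle\sum_l\alpha_l^2}\Big).\tag{8}$$
*Suppose (8) holds with $\alpha_l=(1-\gamma h/n^2)^{k-1-l}$, where $\gamma\in[2,8]$. If $k\le k_*$, $\beta\ge0$, and $n^2\mathcal LY\le-\gamma Y+\beta$ at all steps before $k$, then*
$$Y_k\le|Y_0|+\beta/\gamma+\tilde O(J+nR).\tag{9}$$

*Proof.* Freedman's inequality [9] states that a martingale with increments at most $J'$ and total conditional variance at most $S$ exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2S+2J'z))$. This gives (8). Unrolling the one-step recursion gives (9), since $h\sum\alpha_l^2\le n^2$. ∎

For a macroscopic $Y$ we may take $R=\mathrm{poly}/\sqrt N$, so the last term of (9) is negligible. When such a $Y$ is a polynomial of bounded degree in $\theta$, we apply (8) to each of its coefficients. The conclusion then holds for all $\theta$ simultaneously.

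In total we use (8) at most $\mathrm{poly}\cdot N^2T/h\le e^{L/2}$ times. From now on we work on the event that all these instances hold.

We also require the following of the initial state:

- (G1) holds;
- the quantities in (G2) and (G4) are $\tilde O(\varepsilon)$;
- $\operatorname{Av}f^8=O(1)$ and $|\bar u+\Delta|\le1$.

This fails with probability at most $e^{-L/2}$. Indeed, $\mathbb P(s_i>z)\le e^{-z}$, and both $\sqrt n\langle x_i,x_j\rangle$ and $(u_i+\Delta)/\sqrt n$ are sub-Gaussian. The marginals of $W_i-\mathbb EW_i$ have Gaussian moments of order at most eight, up to $O(1/n)$. Hoeffding's inequality, applied to each monomial after truncating the Gaussian coordinate at $L$, transfers these moments to the ensemble.

**Lemma 4.** *Outside a further event of probability $e^{-L/2}$, at every step $k<k_*$ and for all $\theta$,*
$$\operatorname{Av}\,(s^2/2-1)f=\tilde O(\varepsilon),\qquad\operatorname{Av}\,(s^3/3-2)f^q=\tilde O(\varepsilon)\quad(q=0,1,2).$$

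*Proof.* Let $\varphi$ be one of the two polynomials in $s$, minus its $\nu$-mean, which is $O(e^{-L})$. Put $\varphi_l=(I+h\mathcal A)^l\varphi$. For fixed $k$ and $q\le 2$, let $Y_l$ be the value of $\operatorname{Av}\varphi_{k-l}(s)f^q$ at step $l$.

We bound the expected increment of $Y_l$. By (6), the change of the $s_i$ cancels the change of $\varphi_{k-l}$ up to $h\tilde O(\varepsilon)$. A move changes $\langle\theta,W_i\rangle$ by $\tau(f_i-f_j)/n$. Hence the change of the $f_i$, including recentering, contributes $h\tilde O(1/n)$.

The increments of $Y_l$ are at most $\mathrm{poly}/N$. With $l_0=\max\{0,k-\lceil L/h\rceil\}$, inequality (8) therefore gives $Y_k=Y_{l_0}+\tilde O(\varepsilon)$.

If $l_0>0$, then $\sup|\varphi_{k-l_0}|=\tilde O(e^{-L/2})$, and we are done.

If $l_0=0$, we use the initial law. There $s_i$ has density $(1-2s/n)^{n/2-1}$, which is within $\tilde O(1/n)$ of $\nu$ in total variation. Also, $s_i$ is independent of $(x_i/|x_i|,u_i)$. Since $\varphi_k$ has $\nu$-mean zero, Hoeffding's inequality for each coefficient gives $Y_0=\tilde O(\varepsilon)$. A union bound over $k$ completes the proof. ∎

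We now introduce the rescaling. The function $\psi(s)=s^3/2-s^2-s$ has $\nu$-mean $O(e^{-L})$. Thus $Q=-h\sum_{l\ge0}(I+h\mathcal A)^l(\psi-\nu\psi)$ satisfies $|Q|=\tilde O(1)$ and $\mathcal AQ=\psi+O(e^{-L})$. Define
$$\widehat W_i=W_i+\frac{s_i}{nD_i}\xi_i+\frac1{n^2}\Big(Q(s_i)\xi_i-\frac{2\sqrt n\,s_i}{D_i^2}\Sigma x_i\Big),\qquad\zeta_i=\widehat W_i-\operatorname{Av}\widehat W.\tag{10}$$
The first correction stretches the walker from the ensemble mean approximately to the wall. The other two remove the remaining dependence of its drift on $s_i$.

With $\hat f_i=\langle\theta,\zeta_i\rangle$, we have
$$\hat f_i=f_i+\tilde O\big((1+|f_i|)/n\big)\tag{11}$$
in every good state, and also one step after a good state.

**Lemma 5.** *In a good state satisfying the conclusion of Lemma 4,*
$$n^2\mathcal L\langle\theta,\widehat W_i\rangle=\langle\theta,w\rangle-2\langle\Sigma\theta,\xi_i\rangle+\tfrac4{\sqrt3}\langle\Sigma\theta,m\rangle\eta_i+\mathrm{err}_i,\tag{12}$$
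*where*
$$w=\sqrt n\,\Sigma\Big(\frac{2e}{\sqrt3}-\frac{2m}{1-|m|^2}\Big)+\operatorname{Av}\eta^2\xi,\qquad|\mathrm{err}_i|\le\rho_i\big(1+|f_i|+|\langle\Sigma\theta,\xi_i\rangle|+|\eta_i|\big),$$
*for some $\rho_i\ge0$ with $\max_i\rho_i=\tilde O(\sqrt\delta)$ and $\|\rho\|_2=\tilde O(\varepsilon)$.*

*The increment of $\hat f_i$ is $\tilde O(\varepsilon)$. Its second moment is $h\Gamma_i/n^2$, where $\Gamma_i\le CL^3$ and*
$$\Gamma_i=(s_i^3/3+2)\,\theta^T\Sigma\theta+\tilde O(\omega_i+\varepsilon|f_i|).\tag{13}$$

*Proof.* **Motion of the mean and covariance.** The vector $\widehat W_i$ depends smoothly on $(\operatorname{Av}W,\Sigma)$, whose increments are at most $\mathrm{poly}/N$. By (5) and Lemma 4,
$$\mathcal L\langle\theta,\operatorname{Av}W\rangle=\tfrac1n\operatorname{Av}_i\operatorname{Av}_j\mu_{ij}(f_i-f_j)=\tilde O(\varepsilon/n).$$
Also $\|\mathcal L\Sigma\|=\tilde O(1/n)$. Differentiating (10), we find that these motions contribute $\tilde O(\varepsilon)$ to (12). We may therefore freeze $\operatorname{Av}W$ and $\Sigma$, and consider only the moves of walker $i$.

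**The first correction.** Write $s=s_i$, $D=D_i$, $\lambda=\lambda_i$ and $r=s/D$. Primes denote values after the move. We have
$$D'-D=\tfrac\tau n\langle2x_i-m,x_i-x_j\rangle+\tilde O(n^{-2})=2\tau/n+\tilde O(\omega_{ij}/n).$$
Together with (7), this gives $r'=s-\tau+\tilde O(\omega_{ij})$ and
$$r'-r=-\tau D_{ij}/D+(\tau^2-2s\tau)/n+\tilde O(\omega_{ij}/n).$$
The increment of $\langle\theta,W_i+r\xi_i/n\rangle$ is $\frac\tau n(1+r'/n)(f_i-f_j)+(r'-r)f_i/n$. It therefore equals
$$\frac\tau n\Big(\frac{\varepsilon p_{ij}f_i}{D}-f_j\Big)-\frac{s\tau f_i+\tau(s-\tau)f_j}{n^2}+\tilde O\Big(\frac{\omega_{ij}(|f_i|+|f_j|)}{n^2}\Big).\tag{14}$$

We multiply (14) by $n^2\kappa_{ij}$, integrate over $\tau$, and average over $j$. We use (4), (5) and $\operatorname{Av}_jf_j=\operatorname{Av}_jp_{ij}=0$. Up to errors $\tilde O\big((\omega_i+\chi_i)(1+|f_i|)\big)$, the four terms contribute as follows.

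- The term with $p_{ij}f_i$ gives $\big(s^2x_i^T\Sigma x_i-\frac2{\sqrt3}\langle x_i,b\rangle\big)f_i$, which reduces to $s^2f_i$.
- The term $-\tau f_j/n$ gives
$$-\frac{\sqrt n\,s^2}{D^3}\langle\Sigma\theta,x_i\rangle+\frac{2\sqrt n}{\sqrt3\lambda^3}\langle\Sigma\theta,e\rangle+\operatorname{Av}\eta^2f.$$
- The term with $s\tau f_i$ gives $-s(s^2/2-1)f_i$.
- The term with $\tau(s-\tau)f_j$ gives $0$.

**The other corrections.** The first and third contributions sum to $-\psi(s)f_i$. By the second part of (6), the term $Q(s)\xi_i$ in (10) cancels this sum. By the first part of (6), the last term of (10) replaces $s^2/D^3$ by $2/(D\lambda^2)$. The changes of $\xi_i$, $x_i$ and $D$ inside these two corrections cost $\tilde O(\varepsilon)$. Up to the same errors, we obtain
$$n^2\mathcal L\langle\theta,\widehat W_i\rangle=-\frac{2\langle\Sigma\theta,P\xi_i+\sqrt n\,m\rangle}{D\lambda^2}+\frac{2\sqrt n}{\sqrt3\lambda^3}\langle\Sigma\theta,e\rangle+\operatorname{Av}\eta^2f.\tag{15}$$

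**Linearization.** By (3),
$$\frac1{D\lambda^2}=\frac1{1-|m|^2}-\frac{2\varepsilon\eta_i}{\sqrt3}+\tilde O\big(\varepsilon|\langle\xi_i,m\rangle|+\omega_i^2\big),\qquad\frac1{\lambda^3}=1-\sqrt3\,\varepsilon\eta_i+O(\varepsilon\omega_i|\eta_i|).$$
We use the first expansion for the term of (15) containing $m$, and the second for the term containing $e$. For the term containing $P\xi_i$ we only use $1/(D\lambda^2)=1+O(\omega_i)$.

Since $\xi_i=P\xi_i+\eta_ie$ and $\delta\sqrt n\,\omega_i=O(1)$, this gives (12) with
$$\rho_i=\tilde O\big(\omega_i+\chi_i+\delta|\langle\xi_i,m\rangle|\big).$$
The two bounds on $\rho$ follow from Lemma 1, $\delta^2\sqrt n=\sqrt\delta$ and $\delta^2\le\varepsilon$.

**Increments.** By (10) and (14), a move of walker $i$ changes $\hat f_i$ by $\frac\tau n(\varepsilon p_{ij}f_i/D-f_j)+\tilde O(n^{-3/2})$. Any other move changes it by at most $\mathrm{poly}/N$. Now (13) follows from (5). The bound $\Gamma_i\le CL^3$ uses only $\int\tau^2\kappa_{ij}\,d\tau\le CL^3$, $\|\Sigma\|\le2$ and $\varepsilon|f_i|\le C$. ∎

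**Proof of Theorem 1.** Hölder's inequality and (G3) give $\|\mathrm{err}\|_{8/5}=\tilde O(\varepsilon)$ and $\|\mathrm{err}\|_8=\tilde O(\sqrt\delta)$. Subtracting the average of (12) shows that $n^2\mathcal L\hat f_i$ satisfies (12) without the term $\langle\theta,w\rangle$.

We show that none of (G1)–(G4) can fail at step $k_*$. Inequality (9) is applied to both $Y$ and $-Y$ where needed, and (11) converts bounds on $\zeta$ into bounds on $\xi$.

*Step 1: (G1).* In a good state, walker $i$ makes expansions with $s'\le0.6s_i$ at rate at least $0.3s_i$, and no expansion increases $s_i$. Contractions have $s'\le s_i+1.1|\tau|$ and rate density at most $e^{-0.9|\tau|}$. Hence
$$\mathcal Le^{s_i/2}\le e^{s_i/2}\big(C-0.3s_i(1-e^{-0.2s_i})\big)\le C'.$$
By optional stopping and a union bound over $i$, the probability that (G1) fails at step $k_*\le T/h$ is at most $CNTe^{-L/2}$.

*Step 2: (G2).* Whenever $|f_i|=O(\sqrt{\delta n})$, Lemma 5 gives
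$$n^2\mathcal L\hat f_i=-2\hat f_i+\tilde O(\delta\sqrt n).$$
By (G2), this applies to $\theta=e$. It also applies to the current value of $\theta=P\zeta_j/|P\zeta_j|$ for $j\ne i$. In any step, one of $\zeta_i$ and $\zeta_j$ changes by at most $\mathrm{poly}/N$. Therefore
$$n^2\mathcal LY=-2Y+\tilde O(\delta)\quad\text{for }Y=\varepsilon\langle e,\zeta_i\rangle,$$
$$n^2\mathcal LY=-4Y+\tilde O(\delta)\quad\text{for }Y=\langle P\zeta_i,P\zeta_j\rangle/n.$$
In both cases $J+nR=\tilde O(\varepsilon)$. By (9), both quantities in (G2) remain $\tilde O(\delta)=o(\sqrt\delta)$.

*Step 3: (G3).* The moments $M_q=\operatorname{Av}\hat f^q$ are macroscopic. Lemma 5 gives $\|n^2\mathcal L\hat f+2\hat f\|_8=\tilde O(\sqrt\delta)$. By Taylor's theorem and Young's inequality,
$$n^2\mathcal LM_8\le-16M_8+\tilde O(\sqrt\delta)+CL^3(1+M_6)\le-8M_8+CL^{12}.$$
Hence $M_8\le CL^{12}=o(L^{16})$.

*Step 4: (G4).* For $q=2,3,4$, Taylor's theorem and Lemmas 4 and 5 give
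$$\begin{aligned}n^2\mathcal LM_q={}&-2q\operatorname{Av}f^{q-1}\langle\Sigma\theta,\xi\rangle+\tfrac{4q}{\sqrt3}\langle\Sigma\theta,m\rangle\operatorname{Av}f^{q-1}\eta\\&+2q(q-1)\,\theta^T\Sigma\theta\,\operatorname{Av}f^{q-2}+\tilde O(\varepsilon).\end{aligned}$$
Here we used $|\operatorname{Av}\hat f^{q-1}\mathrm{err}|\le\|\hat f\|_8^{q-1}\|\mathrm{err}\|_{8/5}$.

Put $z=\langle\theta,m\rangle\langle\theta,e\rangle$. Since $m\perp e$, we have $|z|\le\delta/2$. By Lemma 1, and absorbing $O(\delta^2)$ into the error,
$$\begin{aligned}n^2\mathcal LM_2&=-4(M_2-1)+\tfrac8{\sqrt3}z+\tilde O(\varepsilon),\\ n^2\mathcal LM_3&=-6M_3+\tilde O(\varepsilon),\\ n^2\mathcal LM_4&=-8(M_4-3)+24(M_2-1)+\tfrac{48}{\sqrt3}z+\tilde O(\varepsilon).\end{aligned}$$
Thus $Y=M_4-6M_2+3$ satisfies $n^2\mathcal LY=-8Y+\tilde O(\varepsilon)$.

Next let $\hat m=\varepsilon P\operatorname{Av}\widehat W$, so that $\hat m=m+\tilde O(\varepsilon)$. Averaging (12) gives
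$$n^2\mathcal L\hat m=-2\hat m+\tfrac2{\sqrt3}b+\tilde O(\varepsilon),\qquad|b|\le\delta.$$
By (9), $|M_2-1|$ and $|\hat m|$ are at most $\delta/\sqrt3+\tilde O(\varepsilon)$, while $|M_3|$ and $|Y|$ are $\tilde O(\varepsilon)$. Since $\tilde O(\varepsilon)=o(\delta)$, (G4) cannot fail.

Collecting the exceptional events, the free chain is good at all steps $k\le T/h$ with probability at least $1-e^{-L/4}$.

*Step 5: the speed.* Let $\hat u=\sqrt{n/3}\,\langle e,\operatorname{Av}\widehat W\rangle$, so that $\hat u=\bar u+\tilde O(\varepsilon)$. Averaging (12) with $\theta=e$ gives
$$\mathcal L\hat u=\frac{2}{3n}\big(1+O(\delta)\big).$$
One sweep takes time $g(1)/n$, so $t_*$ sweeps take time $O(n\Delta)\le T$. Since $\hat u$ is macroscopic, (8) with unit weights yields
$$\bar u(t)=-\Delta+(1+O(\delta))vt+O(1).$$
By (G2), $|u_i-\bar u|\le n^{5/6}$. This proves the stated estimate for the free chain.

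It remains to compare the free chain with Algorithm 1. They can differ in three ways.

- The conditioning in (2) matters with probability at most $Ne^{-\Delta^2/n}$.
- From good states, a move with $\tau<-L$ is accepted at some step with probability at most $CNTe^{-0.9L}$.
- A proposal may violate $u\le0$. This does not occur for $t\le t_*$, because every proposal has $u\le\bar u+3n^{5/6}\le-d^{-1/4}\Delta/2$.

The total failure probability is at most $e^{-d^c}$. ∎

## Appendix B: Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** On the event of Theorem 1, $u_i(t)\le-d$ for all $t\le t_*$. On the other hand, $\pi(u\le-d)=e^{-d}$. ∎

**Proof of Corollary 2.** We run the chains for (1) and for $e^{-V}$ with the same random numbers. Consider a good state in which all proposals have $-2\Delta\le u\le0$. With probability at least $1-e^{-d^c}$, the first chain visits only such states up to time $t_*$.

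For a proposal inside the cylinder, the logarithms of the two Metropolis ratios differ by at most $C\Delta^2/M$.

For $Z\ge1$, the norm of the transverse part of the proposal is a convex function of $Z$ with slope at least $D_{ij}/|x_i|\ge1/2$. If $Z$ exceeds its value at the wall by $z$, the second chain therefore accepts with probability at most $\exp(2d-Mz^2/8)$. This is at most $e^{-d}$ unless $z\le\sqrt{32d/M}$. The latter event has probability at most $g(1)\sqrt{32d/M}$, and $g(1)\le Cd^{2/3}$.

The two chains thus separate with probability at most $Cd^2/\Delta^2$ per step. There are at most $3Nd^2\Delta$ steps, so they agree up to time $t_*$ with probability $1-O(Nd^4/\Delta)-e^{-d^c}=1-o(1)$. The smooth target gives mass $O(e^{-d})$ to $\{u\le-d\}$, and $t_*\ge\Delta\ge(\kappa/2)^{1/8}$. ∎
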